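\documentclass[12pt]{amsart}
\usepackage[hmargin=0.8in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\rh}{\le_{\rm rh}}
\newcommand{\eps}{\varepsilon}

\title[The Collapse Threshold with a Trailing Boundary]{The Collapse Threshold for Contagion When the Absorbing Boundary Trails the Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a population of banks, each of which fails when its log-asset value falls a distance $b$ below its own running maximum. The banks start at their maxima and are driven by independent copies of a spectrally negative L\'evy process of unbounded variation whose L\'evy measure has a convex tail. Contagion multiplies all assets by the surviving fraction raised to a power $\alpha$. We find the exact critical value $\alpha_c$ in terms of scale functions. For $\alpha\le\alpha_c$, the mean-field failure rate increases to a finite limit. For $\alpha>\alpha_c$, a positive fraction of the banks reaches a finite time $T$, and then all of them fail together.

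The mean-field solution is unique, and the last failure time among $N$ banks converges almost surely to $T$. As $\alpha\downarrow\alpha_c$, the time $T$ is asymptotic to an explicit multiple of $(\alpha-\alpha_c)^{-1/2}$. For driftless Brownian motion, $\alpha_c\approx0.4345\,b$, whatever the volatility.
\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Drawdown; default contagion; blow-up; spectrally negative L\'evy processes; scale functions.\\
Mathematics Subject Classification (2020): Primary: 60G51. Secondary: 60K35, 60E15, 91G45.}

\section{Introduction}

Mean-field models in which each default pushes the survivors towards a fixed absorbing boundary have been much studied. Hambly, Ledger and S{\o}jmark \cite{HLS} take the push to be linear in the surviving fraction, and Nadtochiy and Shkolnikov \cite{NS} take it to be logarithmic; see also \cite{CRS,DNS}. The default rate can blow up, and a basic problem is to decide when it does. The criteria we know of leave a gap. For Brownian motion with logarithmic feedback, Bayraktar et al.\ \cite{BGTZ} give a sufficient condition for blow-up, and prove global existence when the drift is large enough and the feedback small enough. Baker, Hambly and Jettkant \cite{BHJ} do obtain a sharp threshold, for reflected Brownian motions that interact through local times and are never absorbed.

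Egami and Oryu \cite{EO} argue that the boundary of a bank should not be fixed. A bank that restores its leverage ratio to $e^{-b}$ at each new maximum $S$ of its log-asset value $X$ fails when $X$ drops below $S-b$. Growth therefore does not make it safer. They take $X$ to be a spectrally negative L\'evy process and study when a single such bank should stop. Their motivation, however, is the crisis of 2007--2008, in which many banks failed together. We ask: \emph{how much contagion can a population of banks with trailing boundaries withstand?}

We answer this exactly, for the logarithmic feedback of \cite{NS} with strength $\alpha$. We assume that the banks start at their maxima, that $X$ has unbounded variation, and that its L\'evy measure has a convex tail. This covers both processes in the examples of \cite{EO}. Let $W_c^{(q)}$ be the scale function of $X_t-ct$, and put
\begin{equation}\label{eq:ac}
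\lambda(c):=\min\{p>0: W_c^{(-p)\prime}(b)=0\},\qquad \alpha_c:=\max_{c>0}\frac{c}{\lambda(c)} .
\end{equation}
The mean-field solution is unique, and it is global if and only if $\alpha\le\alpha_c$ (Proposition \ref{p:main}). Above $\alpha_c$ the collapse is total: in a large finite population, no bank outlives it (Proposition \ref{p:finite}). The collapse time diverges like $(\alpha-\alpha_c)^{-1/2}$, with an explicit constant (Proposition \ref{p:critical}). To our knowledge, no such threshold or collapse-time law was available for contagion through absorption. The results concern the trailing boundary, and do not close the gap for a fixed one.

It is easy to guess that \eqref{eq:ac} decides whether a steady failure rate exists. The difficulty is to exclude a collapse on the way to that steady state. We do so by showing that the dynamics preserve the reversed hazard rate order, so that failure \emph{rates} can be compared. The use of this order for passage times goes back to Kijima \cite{Kijima}; see also Keilson and Sumita \cite{KS}. We also borrow the monotone iteration of \cite{CRS,DNS}, the exponential test functions of \cite{BGTZ,CCP}, and the resolvent of the reflected process from Pistorius \cite{Pistorius}.

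Section \ref{s:model} sets up the model and collects the tools. Section \ref{s:solution} proves the three main results. Section \ref{s:bank} interprets the threshold as a capital requirement and treats two examples.

\section{Mathematical Model}\label{s:model}

Let $X$ be a spectrally negative L\'evy process with $X_0=0$, Gaussian coefficient $\sigma$, L\'evy measure $\Pi$ and Laplace exponent $\psi(\theta)=\log\E e^{\theta X_1}$, $\theta\ge0$. Let $\Phi(0)$ be the largest root of $\psi$. We fix $b>0$ and assume the following throughout.

\begin{assump}\label{a}
$X$ has unbounded variation, and $z\mapsto\Pi(-\infty,-z)$ is convex on $(0,\infty)$.
\end{assump}

The second condition says that the jump sizes have a nonincreasing L\'evy density. Examples are Brownian motion with drift, with or without exponential jumps, and spectrally negative stable or tempered stable processes of index in $(1,2)$.

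Let $f$ be a c\`adl\`ag loss function with $f(0)=0$. Let the initial drawdown $Y_0$ be independent of $X$, with law $\nu$ on $[0,b]$. With $Z=X-f$, define
\[
Y^f_t:=\Big(Y_0\vee\sup_{u\le t}Z_u\Big)-Z_t,\qquad D^f_t:=\sup_{u\le t}Y^f_u,\qquad \Gamma^\nu f(t):=-\log\p(D_t^f\le b).
\]
Let $\pi_t^f$ be the law of $Y_t^f$ given $D_t^f\le b$, and $G_t^f$ its distribution function. Unless stated otherwise $Y_0=0$, and then we write $\Gamma f$. Under $\p^y$ we have $Y_0=y$. For $f(t)=ct$ we write $Y^c$, $D^c$, $\pi^c$ and $\Gamma_c$. With $f^{[s]}:=f(s+\cdot)-f(s)$, the Markov property reads
\begin{equation}\label{eq:markov}
(\Gamma^\nu f)^{[s]}=\Gamma^{\pi_s^f}(f^{[s]}).
\end{equation}

Suppose that a fraction $e^{-L(t)}$ of the banks is alive at time $t$, and that contagion multiplies assets by the $\alpha$-th power of this fraction, where $\alpha>0$. The log-asset value of a bank is then $X-\alpha L$, so
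\begin{equation}\label{eq:mf}
L=\Gamma(\alpha L).
\end{equation}
A \emph{solution} is a finite, nondecreasing, right-continuous function on some interval $[0,T')$ that vanishes at $0$ and satisfies \eqref{eq:mf}. Jumps are allowed, and no rule is imposed on their size. For another initial law $\nu$, we replace $\Gamma$ by $\Gamma^\nu$.

\subsection{Note on log-concavity and comparison}
Call a law, or a random variable, \emph{LC} if its distribution function is log-concave. The first lemma is an application of Pr\'ekopa's theorem \cite{Prekopa} that marginals of log-concave functions are log-concave. The closure under convolution is classical \cite{BMP}; see \cite{SBC} for related results on processes with independent increments.

\begin{lemma}\label{l:lc}
Sums of independent LC variables are LC, and $-X_t$ is LC. The map
\[
(f,\beta)\mapsto\p(Y_u^f\le\beta(u)\text{ for all }u\le t)
\]
is log-concave on pairs of c\`adl\`ag functions on $[0,t]$ with $f(0)=0$. In particular, $D_t^f$ and $\pi_t^f$ are LC.
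\end{lemma}

\begin{proof}
Let $\xi$ be LC with distribution function $F$. Let $\phi(x,z)\in[0,1]$ be log-concave, upper semicontinuous, and nonincreasing in $x\in\R$. Then
\[
\E\phi(\xi,z)=\int_\R e^v\sup_x\big[F(x)\1_{\{\phi(x,z)\ge e^v\}}\big]\diff v .
\]
Partial maximization and partial integration preserve log-concavity, so this is log-concave in $z$. It is also upper semicontinuous, and inherits any monotonicity in $z$. By iteration, $z\mapsto\p((\xi_1,\dots,\xi_n,z)\in K)$ is log-concave whenever the $\xi_i$ are independent and LC, and $K$ is closed, convex and stable under decreasing the first $n$ coordinates. This covers sums.

Weak limits of LC laws are LC. Constants and normal laws are LC, and so is any mixture of $\delta_0$ with a nonincreasing density on $(0,\infty)$. Hence compound Poisson laws with nonincreasing jump density are LC. Cap the L\'evy density at height $n$, compensate, and let $n\to\infty$; this shows that $-X_t$ is LC.

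Finally, the event in the statement is a decreasing limit, over finite grids containing $0$ and $t$, of the events
\[
\{X_u-X_v+f(v)-f(u)\le\beta(v)\text{ for all grid points }u\le v\}.
\]
These have the above form, with the increments of $-X$ as the $\xi_i$.
\end{proof}

A L\'evy process of unbounded variation stays in $(-\eps,\eps)$ during $[0,t]$ with positive probability, for all $\eps,t>0$; see \cite{AD,Simon}. Apply this to the processes $X_t-ct$ and concatenate. We obtain the \emph{support property}: $X$ stays uniformly close to any given continuous path from $0$ with positive probability.

Suppose that $f$ is continuous or nondecreasing, and that its jumps on $[0,t]$ do not exceed $a\ge0$. Letting $X$ follow a short running average of $f$, we get $\p(D^f_t<a')>0$ for all $a'>a$. By Lemma \ref{l:lc},
\begin{equation}\label{eq:noatom}
D_t^f\text{ has no atom in }(a,\infty).
\end{equation}
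For continuous $f$, it also follows that $\Gamma f$ is finite and that $G_t^f$ is positive and continuous on $(0,\infty)$.

Write $f\preceq\tilde f$ if $\tilde f-f$ is nondecreasing. For laws with distribution functions $G$ and $\tilde G$, write $\nu\rh\tilde\nu$ if
\begin{equation}\label{eq:rh}
G(x)\tilde G(y)\ge G(y)\tilde G(x)\quad\text{for all }x\le y .
\end{equation}
This is the reversed hazard rate order. It is transitive and implies the usual stochastic order. It is preserved when both laws are convolved with the same LC law \cite[Section 1.B]{SS}.

\begin{lemma}\label{l:comp}
Let $\nu$ be LC, $\nu\rh\tilde\nu$ and $f\preceq\tilde f$. As long as $\Gamma^{\tilde\nu}\tilde f$ is finite, the corresponding conditional laws satisfy $\pi_t\rh\tilde\pi_t$, and $\Gamma^\nu f\preceq\Gamma^{\tilde\nu}\tilde f$.
\end{lemma}

\begin{proof}
On a grid, the drawdown follows $Y_{k+1}=(Y_k+\xi_k+a_k)^+$ and is killed above $b$. Here $\xi_k$ and $a_k$ are the increments of $-X$ and $f$. The sub-distribution function $F$ of $Y_k$ is thus convolved with an LC law, shifted by $a_k$, and replaced by $\1_{\{y\ge0\}}F(y\wedge b)$.

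All three operations preserve log-concavity. The first and third preserve \eqref{eq:rh}. So does the second, because $a_k\le\tilde a_k$ and an LC law is below its right translates in the order $\rh$. Refining the grid gives $\pi_t\rh\tilde\pi_t$. The last claim follows from \eqref{eq:markov}, since $\p^y(D^f_t\le b)$ is nonincreasing in $y$ and in the increments of $f$.
\end{proof}

Now let $f$ be continuous and convex. Suppose that $\nu$ is LC and $\nu\rh\pi_s$ for all $s$; this is automatic for $\nu=\delta_0$. Comparing $(\nu,f)$ with $(\pi_s,f^{[s]})$, we find that
\begin{equation}\label{eq:convex}
\pi_t\text{ is nondecreasing in $t$ for }\rh,\quad\text{and}\quad\Gamma^\nu f\text{ is convex.}
\end{equation}

\subsection{Scale functions}
We refer to \cite[Chapter 8]{Kyprianou} for background. For $c\in\R$, the function $W_c^{(q)}$ has Laplace transform $1/(\psi(\theta)-c\theta-q)$. Put $W=W_0^{(0)}$. Then $W(0)=0$, $W\in C^1(0,\infty)$, and $W'/W$ is nonincreasing. The function $e^{-\Phi(0)x}W(x)$ is a renewal function, hence subadditive. Therefore
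\[
xW'(x)/W(x)\le2\log\big(W(x)/W(x/2)\big)\le2\log2+\Phi(0)x .
\]
Expanding the Laplace transform gives
\begin{equation}\label{eq:series}
W_c^{(q)}=\sum_{n\ge0}W*(cW'+qW)^{*n}.
\end{equation}

The continuous functions on $(0,b]$ with finite norm $\int_0^b|k|+\sup|xk(x)|$ form a Banach algebra under convolution, because $x(k*l)=(xk)*l+k*(xl)$. It contains $W'$. For $(c,q)$ in a bounded set, choose a weight $e^{-\gamma x}$ under which $cW'+qW$ has $L^1$ norm at most $1/2$. The $n$-th term of the differentiated series then has norm $O(n2^{-n})$. So $(c,q)\mapsto W_c^{(q)\prime}$ extends to an entire map into this algebra, and
\begin{equation}\label{eq:deriv}
\partial_qW_c^{(q)}=W_c^{(q)}*W_c^{(q)},\qquad\partial_cW_c^{(q)}=W_c^{(q)}*W_c^{(q)\prime}.
\end{equation}
By \eqref{eq:series}, we also have $W_c^{(q)}(x)\sim W(x)$ as $x\downarrow0$.

Theorem 1 of Pistorius \cite{Pistorius} gives, for $q>0$ and $x,y\in[0,b]$,
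\begin{equation}\label{eq:res}
\begin{split}
U_q(x,y)&:=\int_0^\infty e^{-qt}\,\p^x(Y^c_t\le y,\,D^c_t\le b)\,\diff t\\
&=\frac{W_c^{(q)}(b-x)W_c^{(q)}(y)}{W_c^{(q)\prime}(b)}-\int_0^{(y-x)^+}W_c^{(q)}(z)\diff z .
\end{split}
\end{equation}
Decay rates and quasi-stationary laws of reflected processes are also studied in \cite{Pistorius}. We derive the version we need, which requires control in $c$. With $\lambda$ as in \eqref{eq:ac}, put $w_c:=W_c^{(-\lambda(c))}$ and, for $y\in[0,b]$,
\[
\nu_c[0,y]:=\frac{w_c(y)}{w_c(b)},\qquad\varphi_c(y):=\frac{w_c(b-y)}{w_c(b)},\qquad C(c):=\frac{w_c(b)^2}{(w_c*w_c')(b)}=\frac1{\nu_c(\varphi_c)} .
\]

\begin{lemma}\label{l:spec}
The function $\lambda$ is well defined and real analytic. The function $w_c$ is log-concave on $[0,b]$, with $w_c'>0$ on $(0,b)$. Moreover:
\begin{itemize}
\item[(i)] $\pi_t^c\rh\nu_c$, and $\pi_t^c\to\nu_c$ weakly. If $Y^c$ starts from $\nu_c$, its conditional law stays $\nu_c$ and its survival probability is $e^{-\lambda(c)t}$.
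\item[(ii)] $\E^y[\varphi_c(Y^c_t);D^c_t\le b]=e^{-\lambda(c)t}\varphi_c(y)$.
\item[(iii)] $0\le\Gamma_c(t)-\lambda(c)t+\log C(c)\le M/t^2$, with $M$ locally bounded in $c$.
\item[(iv)] $p_t^c(y):=\p^y(D^c_t\le b)$ is continuous in $(c,t)$ for $y<b$, and $e^{\lambda(c)t}p_t^c\to C(c)\varphi_c$ boundedly.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the subscript $c$, and for now define $\lambda:=\lim\Gamma_c(t)/t$. By \eqref{eq:convex} and the support property, the limit exists and is positive. It is finite: the event $\{\sup_{u\le1}|X_u-cu-bu|<b/4\}$ has positive probability, and on it a bank with $Y_0\le b/2$ survives and has $Y_1\le b/2$. By \eqref{eq:convex}, $e^{\lambda t-\Gamma_c(t)}$ is nondecreasing.

After multiplication by $W^{(q)\prime}(b)$, identity \eqref{eq:res} extends analytically to $q>-\lambda$. For $y\le x$ it reads
\[
W^{(q)\prime}(b)\,U_q(x,y)=W^{(q)}(b-x)W^{(q)}(y).
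\]
Take $x$ close to $b$. Small $y$ show that $W^{(q)\prime}(b)>0$, and varying $y$ shows that $W^{(q)}$ is nondecreasing on $[0,b]$. Since $U_q(0,b)\ge1/(q+\lambda)$, we must have $W^{(-\lambda)\prime}(b)=0$. Thus $\lambda$ agrees with \eqref{eq:ac}, and $w$ is nondecreasing and positive on $(0,b]$. By \eqref{eq:deriv} the zero is simple, because $(w*w')(b)>0$. By Lemma \ref{l:lc}, $\lambda$ is convex in $c$, hence continuous. It is therefore analytic by the implicit function theorem.

As $q\downarrow-\lambda$, we have $(q+\lambda)U_q(x,y)\to C\varphi(x)\nu[0,y]$ uniformly. The functions $e^{\lambda t-\Gamma_c(t)}$ and $\pi_t^c[0,y]$ are monotone in $t$, so their limits are $C$ and $\nu[0,y]$. In particular $w$ is log-concave. Letting $s\to\infty$ in the Markov property at time $s$ completes (i); here we use that $\nu$ has no atoms and that $\p^x(Y_t\le y,D_t\le b)$ is monotone in $x$. For (ii), multiply
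\[
U_q(y,b)=\int_0^te^{-qs}p^c_s(y)\diff s+e^{-qt}\E^y[U_q(Y_t,b);D_t\le b]
\]
by $q+\lambda$ and let $q\downarrow-\lambda$.

Couple banks started from $0$ and from $y>0$ through the same $X$. By the support property, with positive probability the second fails by time $t$ while the first has $D_t<b$. So (ii) gives $\varphi(y)<\varphi(0)$. Together with log-concavity, this yields $w'>0$ on $(0,b)$.

The function $u(t)=C-e^{\lambda t-\Gamma_c(t)}$ is nonnegative and nonincreasing. Its Laplace transform $C/p-U_{p-\lambda}(0,b)$ is jointly analytic in $(c,p)$ near $p=0$. Hence $\int_0^\infty tu(t)\diff t$ is locally bounded in $c$, and $u(t)\le M/t^2$. Since $C-u\ge1$, (iii) follows.

Time reversal gives $p^c_t(y)=\p(Y^c_t\le b-y,\,D_t^c\le b)$. Now (iv) follows from (i), (iii), \eqref{eq:noatom} and the absence of atoms of $\pi_t^c$ in $(0,b]$.
\end{proof}

From now on, a dot denotes $\diff/\diff c$.

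\begin{lemma}\label{l:pos}
We have $\ddot\lambda>0$, and
\[
\kappa(c):=\frac{\dot C(c)}{2C(c)}=-\frac{\nu_c(\dot\varphi_c)}{\nu_c(\varphi_c)}=-\frac{\dot\nu_c(\varphi_c)}{\nu_c(\varphi_c)}>0 .
\]
Moreover, $0\le-\dot\varphi_c\le M\varphi_c$, with $M$ locally bounded in $c$.
\end{lemma}

\begin{proof}
Put $v=w'-\dot\lambda w$. By \eqref{eq:deriv}, $\dot w=w*v$ and $\dot v=v*v-\ddot\lambda w$. The ratio $v/w$ is nonincreasing and tends to $+\infty$ at $0$.

By Lemmas \ref{l:comp} and \ref{l:spec}(i), $\nu_c$ is nondecreasing in $c$ for $\rh$. So $\rho:=\dot w/w$ is nondecreasing on $(0,b]$. From $\dot w=w*v$ we see that $\rho(0+)=0$ and that $\rho>0$ near $0$. Since $\dot\varphi(y)=\varphi(y)(\rho(b-y)-\rho(b))$, we obtain the last claim and $\nu(\dot\varphi)<0$. The three expressions for $\kappa$ agree because $\nu_c(\varphi_{c'})=(w_c*w_{c'})'(b)/(w_c(b)w_{c'}(b))$ is symmetric in $(c,c')$.

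Differentiate the identity $w_c'(b)=0$ twice in $c$. This gives $(w'*v)(b)=0$ and
\[
\tfrac12\ddot\lambda\,(w*w')(b)=(\dot w'*v)(b)=\int_0^b\rho'(y)J(y)\diff y,\qquad J(y):=\int_0^bw'(x)\,v\big(b-(x\vee y)\big)\diff x .
\]
The second equality uses $\dot w'=\rho w'+\rho'w$ and Fubini's theorem. Since $\rho$ is not constant, it suffices to show that $J>0$ on $(0,b)$.

If $v(b-y)\ge0$, the integrand of $J(y)$ is nonnegative, and it is positive for $x$ near $b$. If $v(b-y)<0$, then $v(b-x)<v(b-y)$ for $x<y$, because $v/w$ is nonincreasing and $w$ is strictly increasing. Hence $J(y)>J(0)=(w'*v)(b)=0$.
\end{proof}

Survival up to $t$ requires $X_t-ct\ge-b$. Chernoff's bound therefore gives
\begin{equation}\label{eq:legendre}
\lambda(c)\ge c\theta-\psi(\theta),\qquad\theta\ge0 .
\end{equation}
So $\lambda$ is positive, strictly convex and superlinear. The maximum in \eqref{eq:ac} is thus attained at a unique $c_*>0$, and $\dot\lambda(c_*)=1/\alpha_c$.

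\section{Explicit Threshold}\label{s:solution}

\subsection{When the population is infinite}
Derivatives in time are right derivatives.

\begin{proposition}\label{p:main}
Under Assumption \ref{a}, for every $\alpha>0$ there are $T=T(\alpha)\in(0,\infty]$ and a continuous convex solution $L$ of \eqref{eq:mf} on $[0,T)$ such that every solution is a restriction of $L$.
\begin{itemize}
\item[(i)] If $\alpha\le\alpha_c$, then $T=\infty$. The failure rate $L'(t)$ increases to the smallest root $h$ of $\lambda(\alpha h)=h$, and the drawdown law of the survivors converges to $\nu_{\alpha h}$.
\item[(ii)] If $\alpha>\alpha_c$, then $T<\infty$, $L(T-)<\infty$ and $L'(T-)=\infty$. No initial law on $[0,b]$ admits a solution on $[0,T')$ with $T'>T$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Put $L_0=0$ and $L_{n+1}=\Gamma(\alpha L_n)$. By Lemma \ref{l:comp} and \eqref{eq:convex}, these functions are finite, continuous and convex, and $L_n\preceq L_{n+1}$. Let $L=\sup_nL_n$ and $T=\sup\{t:L(t)<\infty\}$. Then $L$ is convex, nondecreasing and lower semicontinuous. Where it is finite we have $D_t^{\alpha L_n}\uparrow D_t^{\alpha L}$, so \eqref{eq:mf} holds there. For the rest of this section, $Y$, $D$, $\pi$ and $G$ without superscript refer to $f=\alpha L$.

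Let $\tilde L$ be a solution on $[0,T')$, for any initial law. Lemma \ref{l:comp} gives $L_n\preceq\tilde L$ by induction. Hence $T'\le T$ and $L\preceq\tilde L$.

A bank alive at $s$ can survive until $t<T$ only if $X_t-X_s\ge\alpha(L(t)-L(s))-b$. Chernoff's bound with $\theta=2/\alpha$ yields
\begin{equation}\label{eq:apriori}
L(t)-L(s)\le2b/\alpha+(t-s)\psi(2/\alpha).
\end{equation}
If $T<\infty$, it follows that $L$ is finite and continuous on $[0,T]$.

\emph{Step 2: the threshold.} If $\alpha\le\alpha_c$, the root $h$ exists. Since $\Gamma_{\alpha h}$ is convex with limiting slope $h$, induction gives $L_n'\le h$. Thus $T=\infty$ and $L'\le h$.

Conversely, suppose that $T=\infty$. By \eqref{eq:apriori}, $h_\infty=\lim L'(t)$ is finite. Lemma \ref{l:comp} and \eqref{eq:markov} give $\Gamma_{\alpha L'(s)}\preceq L^{[s]}$, so $\lambda(\alpha L'(s))\le h_\infty$ for all $s$. Hence $\lambda(\alpha h_\infty)\le h_\infty$. This forces $\alpha\le\alpha_c$ and $h_\infty=h$.

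In either case, the same comparisons give
\begin{equation}\label{eq:sandwich}
\pi_R^{\alpha L'(t-R)}\rh\pi_t\rh\nu_{\alpha L'(t)},\qquad0\le R\le t<T .
\end{equation}
This proves the convergence in (i).

\emph{Step 3: the density at the boundary.} For finite $t\le T$, put $\chi_t(x)=-\log G_t(b-x)$. This function is convex, finite for $x<b$, and zero at $0$. Let $r_t=\chi_t'(0+)$. We claim that
\begin{equation}\label{eq:r}
r_t=0\ \text{ for }t<T,\qquad r_T\ge1/\alpha\ \text{ if }T<\infty .
\end{equation}

Let $f$ be nondecreasing, and suppose that $G_t^f(b-x)\le e^{-rx}$ for all $x\ge0$ and some $r>0$. Since $Y^f_{t+s}\ge Y_t^f-(X_{t+s}-X_t)+f^{[t]}(s)$,
\begin{equation}\label{eq:flux}
\exp\big(-(\Gamma f)^{[t]}(s)\big)\le\E\big[1\wedge e^{r(X_s-f^{[t]}(s))}\big].
\end{equation}
Now $s^{-1}\E(1-e^{rX_s})^+\to\infty$ as $s\downarrow0$. If $\sigma>0$, this holds because $X_s/\sqrt s$ has a nondegenerate normal limit. If $\sigma=0$, the lower limit is at least $\int(1-e^{rx})\Pi(\diff x)=\infty$. So \eqref{eq:flux} forces $(\Gamma f)'(t)=\infty$. As $L'$ is finite on $[0,T)$, the first half of \eqref{eq:r} follows.

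Suppose that $T<\infty$ and $r_T<1/\alpha$. Choose $x\in(0,b)$ with $\chi_T(x)<x/\alpha$. Then choose $s>0$ with $\E\,G_T(b-x-D_s^0)\ge e^{-x/\alpha}$, which is possible because $D_s^0\downarrow0$ as $s\downarrow0$. Assume that $L_n^{[T]}(s)\le x/\alpha$. On $[T,T+s]$, the process $Y^{\alpha L_n}$ then exceeds its value at $T$ by at most $x$ plus an independent copy of $D_s^0$. Since $\pi_T^{\alpha L_n}\rh\pi_T$, we get $L_{n+1}^{[T]}(s)\le x/\alpha$. By induction $L(T+s)<\infty$, a contradiction. This proves \eqref{eq:r}.

As $r_0=0$, we have $T>0$. If $T$ and $L'(T-)$ were both finite, we could extend $\alpha L$ to a finite convex function $f$ on $[0,\infty)$. Then $(\Gamma f)'(T)<\infty$ by \eqref{eq:convex}, which contradicts $r_T>0$.

\emph{Step 4: uniqueness.} For a right-continuous step function $\beta$, put
\[
\Lambda_u(\beta):=-\log\p(Y_v\le b-\beta(v)\text{ for all }v\le u)-L(u).
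\]
By Lemma \ref{l:lc}, $\Lambda_u$ is convex. It is nondecreasing, and $\Lambda_u(0)=0$. Fix $s<T$ and $x\in(0,b)$. Since $Y$ is almost surely continuous at $s$,
\[
\limsup_{\eta\downarrow0}\ \sup_{u\le s+\eta}\Lambda_u(x\1_{[s-\eta,\infty)})\le\chi_s(x).
\]
By \eqref{eq:r} and convexity, there are therefore $\eta,x_0>0$ such that
\begin{equation}\label{eq:local}
\Lambda_u(x\1_{[s-\eta,\infty)})\le\frac{x}{8\alpha}\qquad\text{for }u\le s+\eta,\ 0\le x\le x_0 .
\end{equation}

Let $\tilde L$ be a solution of \eqref{eq:mf} that is not a restriction of $L$. By Step 1, $\Delta=\tilde L-L$ is nondecreasing. Let $s=\inf\{u:\Delta(u)>0\}$. If $\Delta(s)=0$, then for $u>s$ close to $s$,
\[
0<\Delta(u)\le\Lambda_u(\alpha\Delta(u)\1_{[s,\infty)})\le\Delta(u)/8,
\]
which is impossible.

If $d=\Delta(s)>0$, the equation at time $s$ reads $\chi_s(\alpha d)=d$. Since $r_s=0$, the left derivative $r$ of $\chi_s$ at $\alpha d$ exceeds $1/\alpha$. After the jump,
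\[
G_s^{\alpha\tilde L}(b-x)=e^{\chi_s(\alpha d)-\chi_s(\alpha d+x)}\le e^{-rx},\qquad x\ge0.
\]
So $\tilde L'(s)=\infty$ by Step 3. But dropping the truncation at $1$ in \eqref{eq:flux} gives $(r\alpha-1)\tilde L^{[s]}(u)\le u\psi(r)$, a contradiction.
\end{proof}

\subsection{When the population is finite}
Take independent copies $X^1,X^2,\dots$ of $X$. Bank $i\le N$ has log-asset value $X^i-\alpha L^N$, where $e^{-L^N}$ is the fraction of the $N$ banks still alive. All banks start with zero drawdown. Whenever some live bank has drawdown at least $b$, we remove one such bank and update $L^N$. This is repeated, at the same instant, until no such bank remains. Let $T^N$ be the time at which the last bank is removed.

\begin{proposition}\label{p:finite}
Under Assumption \ref{a}, almost surely $L^N\to L$ locally uniformly on $[0,T)$, and $T^N\to T$.
\end{proposition}

Thus, for $\alpha>\alpha_c$, the fraction $e^{-L(T-)}>0$ of the banks fails in an arbitrarily short window around $T$, and no bank survives that window.

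\begin{proof}
\emph{Step 1: before $T$.} Fix $t<T$. By \eqref{eq:local} and compactness, there are a partition $0=t_0<\dots<t_m=t$ and $x_0\in(0,b/2]$ with
\[
\Lambda_u(x\1_{[t_j,\infty)})\le x/(8\alpha)\qquad\text{for }u\le t_{j+1},\ 0\le x\le x_0.
\]
By convexity, also $\Lambda_u(x)\le Kx$ for constants $x\in[0,x_0]$, where $K=-(2/b)\log\p(D_t\le b/2)$. Put $a_{m-1}=x_0/(4\alpha)$ and $a_{j-1}=a_j/(1+8\alpha K)$. Let $a(u)=a_j$ on $[t_j,t_{j+1})$, with the last interval closed. For $u$ in the $j$-th interval,
\[
\Lambda_u(2\alpha a)\le\tfrac12\Lambda_u(4\alpha a_{j-1})+\tfrac12\Lambda_u(4\alpha a_j\1_{[t_j,\infty)})\le\tfrac12a(u).
\]
Convexity now gives $|\Lambda_u(\pm2\alpha\eps a)|\le\frac12\eps a(u)$ for $\eps\in(0,1]$.

Let $Y^i$ be the drawdown of $X^i-\alpha L$. Let $P_N^\pm(u)$ be the fraction of indices $i\le N$ with $Y_v^i\le b\pm2\alpha\eps a(v)$ for all $v\le u$. These events are nested in $u$. By the Glivenko--Cantelli theorem, almost surely for all large $N$,
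\begin{equation}\label{eq:gc}
|\log P_N^\pm(u)+L(u)|\le\tfrac23\eps a(u),\qquad u\le t .
\end{equation}

Run the finite system one removal at a time. Suppose that there is a first stage, at a time $u\le t$, at which the current value $\ell$ of $L^N$ satisfies $|\ell-L(u)|\ge\frac34\eps a(u)$. Up to this stage, one removal changes $L^N$ by $O(1/N)$. So for large $N$ the true drawdowns have so far differed from the $Y_v^i$ by less than $2\alpha\eps a(v)$. Every bank counted in $P_N^-(u)$ is therefore alive, and every bank alive at a time $v<u$ is counted in $P_N^+(v)$. By \eqref{eq:gc} and the continuity of $L$, we get $|\ell-L(u)|\le\frac23\eps a(u)$, a contradiction. Since $\eps$ is arbitrary, $L^N\to L$ uniformly on $[0,t]$. In particular, $\liminf T^N\ge T$.

\emph{Step 2: after $T$ the surviving fraction vanishes.} Let $T<t<\infty$. Almost surely, the empirical law of $X^1,\dots,X^N$ converges weakly to the law of $X$ on Skorokhod space. Fix such an outcome, for which Step 1 also holds. Suppose that $L^N(t)$ is bounded along a subsequence. Along a further subsequence, $L^N$ converges at continuity points to a nondecreasing right-continuous function $\tilde L$ on $[0,t)$ that extends $L$.

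Let $s<t$ be a continuity point of $\tilde L$. Let $x_N\to x$ in Skorokhod space, where $x$ has no upward jumps and is continuous at $s$. Put $z_N=x_N-\alpha L^N$ and $z=x-\alpha\tilde L$. If $u_N\to u$, all limit points of $z_N(u_N)$ lie in $[z(u),z(u-)]$, where $z(0-):=z(0)$. Hence the maximal drawdown of $z_N$ on $[0,s]$ converges to that of $z$. The extended continuous mapping theorem gives
\[
\p(D_s^{\alpha\tilde L}<b)\le e^{-\tilde L(s)}\le\p(D_s^{\alpha\tilde L}\le b).
\]
A process of unbounded variation enters $(-\infty,0)$ immediately. So the second inequality excludes jumps of $\alpha\tilde L$ of size at least $b$ before $s$. By \eqref{eq:noatom}, $\tilde L$ satisfies \eqref{eq:mf} at its continuity points, and by right-continuity on all of $[0,t)$. This contradicts Proposition \ref{p:main}. Hence $L^N(t)\to\infty$.

\emph{Step 3: no bank is left.} If exactly $k\ge1$ banks are alive at $t$, each of them has $X_t^i\ge\alpha\log(N/k)-b$. By Chernoff's bound with $\theta=3/\alpha$, this has probability at most
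\[
\binom Nk\big(M(k/N)^3\big)^k\le\big(eM(k/N)^2\big)^k
\]
for a constant $M$. If $eM\eta^2\le1/2$, the sum over $1\le k\le\eta N$ is $O(N^{-2})$. The Borel--Cantelli lemma and Step 2 give $T^N\le t$ for all large $N$.
\end{proof}

\subsection{When $\alpha$ is just above $\alpha_c$}
Put
\[
c(t):=\alpha L'(t),\qquad g(x):=\lambda(x)-x/\alpha .
\]
We shall see that near $c_*$ the contagion drift $c(t)$ approximately obeys $\kappa(c_*)\,\diff c/\diff t=g(c)$. This is the familiar slow passage near a saddle-node bifurcation.

\begin{proposition}\label{p:critical}
Under Assumption \ref{a},
\begin{equation}\label{eq:law}
\lim_{\alpha\downarrow\alpha_c}\sqrt{\alpha-\alpha_c}\;T(\alpha)=\frac{\pi\,\alpha_c\,\dot C(c_*)}{C(c_*)\sqrt{2c_*\ddot\lambda(c_*)}}\in(0,\infty).
\end{equation}
\end{proposition}

\begin{proof}
Write $\alpha=\alpha_c+\eps^2$, with $\eps>0$ small. Constants $M$ may change from line to line, but do not depend on $\eps$. With $A=c_*/\alpha_c^2$ and $B=\ddot\lambda(c_*)/2$, we have, locally uniformly in $z$,
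\begin{equation}\label{eq:g}
\eps^{-2}g(c_*+\eps z)\to A+Bz^2 .
\end{equation}
By \eqref{eq:apriori}, there is a constant $\bar c>c_*$ such that $c(t)\le\bar c$ whenever $t+1<T$. By Lemma \ref{l:pos}, $g(x)\ge(x-c_*)^2/M$ on $[0,\bar c]$. Since $c(T-)=\infty$, the times $\tau(x):=\inf\{t:c(t)\ge x\}$ are less than $T$.

\emph{Step 1: an identity.} Define
\[
k(x):=-\frac{\pi_{\tau(x)}(\dot\varphi_x)}{\pi_{\tau(x)}(\varphi_x)}\ge0,\qquad\delta(t):=\log\big[C(c(t))\,\pi_t(\varphi_{c(t)})\big].
\]
We claim that
\begin{equation}\label{eq:pre}
\int_0^t\lambda(c(u))\diff u+\log\E[\varphi_{c(t)}(Y_t);D_t\le b]=-\int_0^{c(t)}k(x)\diff x .
\end{equation}
This statement makes sense for any nondecreasing drift $c\ge0$, with loss function $\int_0^\cdot c$. Suppose first that $c$ is a step function, with $c(0-)=0$. By Lemma \ref{l:spec}(ii), the left side is constant between jumps. At a jump, differentiating $\varphi_x$ in $x$ shows that it changes by $-\int_{c(t-)}^{c(t)}k$.

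In general, apply this to $\lfloor nc\rfloor/n$. The loss functions converge uniformly on $[0,t]$, and the times $\tau(x)$ converge for almost every $x$. The conditional laws converge weakly by \eqref{eq:noatom}, and $k$ is bounded by Lemma \ref{l:pos}. Dominated convergence proves \eqref{eq:pre}.

Since $\p(D_t\le b)=\exp(-\int_0^tc(u)\diff u/\alpha)$, we obtain, for $s<t<T$,
\begin{equation}\label{eq:id}
\int_s^tg(c(u))\diff u=\int_{c(s)}^{c(t)}\big(2\kappa(x)-k(x)\big)\diff x+\delta(s)-\delta(t).
\end{equation}
The function $\varphi_x(y)$ is nonincreasing in both variables. With $c'=c(t-R)$, \eqref{eq:sandwich} and Lemma \ref{l:spec}(ii) give
\[
1/C(c(t))\le\pi_t(\varphi_{c(t)})\le\pi_R^{c'}(\varphi_{c'})=e^{\Gamma_{c'}(R)-\lambda(c')R}.
\]
By Lemma \ref{l:spec}(iii), for $0<R\le t$ and $c(t)\le\bar c$,
\begin{equation}\label{eq:lag}
0\le\delta(t)\le M\big(c(t)-c(t-R)\big)+MR^{-2}.
\end{equation}

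\emph{Step 2: the time spent away from $c_*$.} Let $x>0$. Suppose that on $[s-R,s+R]$ the drift stays below $\bar c$, on one side of $c_*$, and at distance between $x$ and $2x$ from it. Apply \eqref{eq:id} on $[s,s+R]$, together with \eqref{eq:lag}. This gives $x^2R\le Mx+MR^{-2}$, and hence $R\le M/x$. Summing over $x=2^jK\eps$, $j\ge0$, we find for every $K>0$ that
\begin{equation}\label{eq:tail}
{\rm Leb}\{t<T:|c(t)-c_*|\ge K\eps\}\le1+M/(K\eps).
\end{equation}

\emph{Step 3: a speed limit.} We show that there are $R_0,\eta>0$, independent of $\eps$, with the following property. If $t<T$, $|x-c_*|\le\eta$ and $c(t-)\le x$, then
\begin{equation}\label{eq:speed}
t+R_0<T\quad\text{and}\quad c(t+R_0)\le x+Mg(x).
\end{equation}

For $x\le x'$, let $H(s)=-\log\nu_x(p_s^{x'})$. This is $\Gamma^{\nu_x}f$ for $f(s)=x's$. By Lemmas \ref{l:comp} and \ref{l:spec}(i), \eqref{eq:convex} applies, so $H$ is convex. Moreover,
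\[
H(s)=\lambda(x')s-\int_x^{x'}j(y,x',s)\diff y,\qquad j(y,x',s):=-\frac{\dot\nu_y(p_s^{x'})}{\nu_y(p_s^{x'})}.
\]
By Lemmas \ref{l:spec}(iv) and \ref{l:pos}, $j$ is continuous, vanishes at $s=0$, and satisfies $j(c_*,c_*,s)\to\kappa(c_*)>0$ as $s\to\infty$. So there are $0<s_1<s_2$ and $\gamma>0$ such that
\[
j(y,x',s_2)-j(y,x',s_1)\ge\gamma(s_2-s_1)\qquad\text{for }y,x'\text{ near }c_* .
\]
By convexity, the slope of $H$ on $[0,s_1]$ is then at most $\lambda(x')-\gamma(x'-x)$.

Take $x'=x+2g(x)/\gamma$. For small $\eta$ and $\eps$, this point is near $c_*$ and $|\dot g|\le\gamma/2$ on $[x,x']$. Hence $g(x')\le\gamma(x'-x)$, and the slope of $H$ on $[0,s_1]$ is at most $x'/\alpha$.

The iterates $L_n$ satisfy $\pi_t^{\alpha L_n}\rh\nu_x$, because $\alpha L_n'\le x$ on $[0,t)$. If $\alpha L_n$ has slope at most $x'$ on $[t,t+s_1]$, Lemma \ref{l:comp} gives $L_{n+1}^{[t]}\preceq H$ on $[0,s_1]$. So the same bound holds for $\alpha L_{n+1}$, and by induction for $\alpha L$. This proves \eqref{eq:speed} with $R_0=s_1/2$.

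\emph{Step 4: the time spent near $c_*$.} Fix $K$; the error terms below may depend on it. Put $\tilde c=c\vee(c_*-(K+1)\eps)$, and consider times $t$ with $|c(t)-c_*|\le(K+\frac12)\eps$. Iterating \eqref{eq:speed} and using \eqref{eq:g}, we get
\[
\tilde c(t)-\tilde c(u-)=O\big(\eps^2(1+t-u)\big),\qquad0\le u\le t .
\]
Let $R=\eps^{-2/3}$. The choice $u=0$ shows that $t\ge R$ for small $\eps$. The choice $u=t-R$ then gives $c(t)-c(t-R)=O(\eps^{4/3})$. By \eqref{eq:lag}, $\delta(t)=o(\eps)$. By \eqref{eq:sandwich}, $\pi_t\to\nu_{c_*}$ weakly, since the lower bound there eventually dominates $\pi_{R'}^{c'}$ for any fixed $R'$ and $c'<c_*$. Both statements are uniform in such $t$.

For $|x-c_*|\le K\eps$, \eqref{eq:speed} gives $c(\tau(x))=x+O(\eps^2)$. So the above applies at $t=\tau(x)$, and $k(x)\to\kappa(c_*)$ uniformly. For $-K\le z<z'\le K$, identity \eqref{eq:id} becomes
\[
\int_{\tau(c_*+\eps z)}^{\tau(c_*+\eps z')}g(c(u))\diff u=\eps\,\kappa(c_*)(z'-z)+o(\eps).
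\]
Using \eqref{eq:g} on a fine partition of $[-K,K]$, we conclude that
\[
\eps\big(\tau(c_*+K\eps)-\tau(c_*-K\eps)\big)\to\int_{-K}^K\frac{\kappa(c_*)}{A+Bz^2}\diff z .
\]
Combine this with \eqref{eq:tail} and let $K\to\infty$. Then $\eps T\to\pi\kappa(c_*)/\sqrt{AB}$, which is \eqref{eq:law}.
\end{proof}

\begin{remark}
For initial laws other than $\delta_0$, we have proved only that no solution outlasts $T$. We make no claim for processes that violate Assumption \ref{a}.
\end{remark}

\section{Systemic Collapse under Capital Requirements}\label{s:bank}

In the interpretation of \cite{EO}, $e^{-b}$ is the largest ratio of debt to assets that the regulator allows. Since $\lambda(c)$ is nonincreasing in $b$, the threshold $\alpha_c=\alpha_c(b)$ is nondecreasing. By Proposition \ref{p:main}, a leverage cap $e^{-b}$ prevents collapse exactly when $\alpha_c(b)\ge\alpha$.

Such a cap need not exist. If $X$ drifts to $-\infty$, then \eqref{eq:legendre} with $\theta=\Phi(0)>0$ gives $\alpha_c(b)\le1/\Phi(0)$ for every $b$.

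\subsection{Brownian motion}
Let $X_t=\mu t+\sigma B_t$ with $\sigma>0$. Put $m=(c-\mu)b/\sigma^2$ and $p=\sigma^2(m^2+\omega^2)/(2b^2)$. Then
\[
W_c^{(-p)}(y)=\frac{2b}{\sigma^2\omega}\,e^{my/b}\sin(\omega y/b).
\]
The conditions $w_c'(b)=0$ and $w_c>0$ on $(0,b]$ mean that $m=-\omega\cot\omega$, with $\omega\in[0,\pi)$ or $\omega$ purely imaginary. Values at $\omega=0$ are taken by continuity. We obtain
\[
\lambda=\frac{\sigma^2\omega^2}{2b^2\sin^2\omega},\qquad C=\frac{2e^m\sin^3\omega}{\omega-\sin\omega\cos\omega},\qquad
\alpha_c=b\max_\omega\Big\{\frac{2\mu b}{\sigma^2}\,\frac{\sin^2\omega}{\omega^2}-\frac{\sin2\omega}{\omega}\Big\}.
\]

For $\mu=0$, the maximum is attained where $2\omega$ equals the first positive root $u_*\approx4.49341$ of $\tan u=u$. Hence
\[
\alpha_c=2b\,|\cos u_*|\approx0.43447\,b ,
\]
which does not depend on $\sigma$. When $b=\sigma=1$, we find $c_*\approx1.8017$, $\ddot\lambda(c_*)\approx0.8215$ and $\dot C(c_*)/C(c_*)\approx0.3656$. By scaling, Proposition \ref{p:critical} becomes
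\[
T(\alpha)\sim K_0\,\frac{b^2}{\sigma^2}\sqrt{\frac{b}{\alpha-\alpha_c}},\qquad K_0\approx0.290 .
\]

For the cap $e^{-b}=0.8$ used as an illustration in \cite{EO}, we get $\alpha_c\approx0.097$. Suppose that the failure of one percent of the banks costs the others a tenth of a percent of their assets. Then the driftless system collapses, however small its volatility.

\subsection{Brownian motion with exponential jumps}
Now add downward jumps at rate $a$, with exponential sizes of mean $1/\rho$. Then
\[
\psi(\theta)=\mu\theta+\frac{\sigma^2\theta^2}{2}-\frac{a\theta}{\rho+\theta}.
\]
The tail $ae^{-\rho z}$ is convex, so all three propositions apply. Let $\theta_1,\theta_2,\theta_3$ be the complex roots of $\psi(\theta)-c\theta+p=0$. Then $\lambda(c)$ is the smallest $p>0$ with
\[
\sum_{j=1}^3\frac{\theta_je^{\theta_jb}}{\psi'(\theta_j)-c}=0,
\]
where the sum is extended by continuity at multiple roots. Thus $\alpha_c$ is found by solving one scalar equation and maximizing over $c$.

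Jumps limit what capital can achieve. Any jump larger than $b$ is fatal, so $\lambda(c)\ge ae^{-\rho b}$. Together with \eqref{eq:legendre}, this gives
\[
\alpha_c(b)\le\inf_{\theta>0}\frac1\theta\Big(1+\frac{\psi(\theta)^+}{a}\,e^{\rho b}\Big).
\]

\end{document}
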